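\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\title{On the Best Possible Speedup of Constant-Stepsize Asynchronous SGD\\ for Solving Consistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
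\maketitle

\begin{abstract}
Asynchronous stochastic algorithms are usually compared with synchronous ones through upper bounds on their complexities. In this way, Sahu, Dutta, Tiwari and Richt\'arik found that a damped asynchronous SGD for consistent linear systems gains a factor of up to four over the synchronous parallel method. In this paper, we compare the actual asymptotic mean-square rates of the two methods, with constant stepsize and damping. For equally fast workers that report in a fixed cyclic order, we show that there is no gain on any single instance: the tuned synchronous method is at least as fast throughout a stepsize range containing the one they recommend, and for all other stepsizes its complexity is larger by at most two. For unequal speeds, the gain can be unbounded. Suppose that at most $\tau$ workers need between $1$ and $R$ time units per gradient, let $\mu\le L$ be the extreme nonzero eigenvalues of the expected projection, and let $\kappa=L/\mu$. We prove that the worst-case time complexity, minimized over the stepsize, the damping and all deterministic schedules, equals
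\[
\frac{\kappa}{\min\{\tau L,\ (\tau L)^{1/3},\ R,\ \sqrt{\kappa}\}}
\]
up to absolute constants. Thus, slowing down suitably chosen workers can reduce the complexity from $\kappa$ to $\sqrt\kappa$ without a momentum term, and this takes an order of $\kappa^{3/2}/L$ workers.
\end{abstract}

\tableofcontents

\section{Introduction}
Large optimization problems are commonly solved by many \emph{workers} that compute stochastic gradients and report to one \emph{master}. A synchronous master collects a gradient from every worker before it moves. An asynchronous master uses each gradient when it arrives, although it was computed at an outdated point. The second approach goes back to Chazan and Miranker \cite{CM} in 1969, and it became popular in machine learning through Hogwild! of Recht et al.\ \cite{hogwild}. The usual view is that asynchrony buys more updates per second and pays with worse updates.

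In 2020, Sahu et al.\ \cite{SDTR} examined this trade-off for consistent linear systems. Their complexity bound for the asynchronous method is up to four times smaller than the known bound for the synchronous method, even when both compute the same number of gradients. This raises two questions. Is the factor four a property of the algorithms or of the bounds? And how large can the gain be under the most favorable timing of the workers? We answer both after recalling the set-up.

\subsection{Stochastic reformulation of a linear system}
Let $\mA x=b$ be consistent, with $\mA\ne0$. Let $\mB$ be symmetric positive definite, and let $\cD$ be a distribution of sketching matrices $\mS$. Richt\'arik and Tak\'a\v{c} \cite{RT} (also see \cite{GR}) minimize $f(x)=\Exp[f_\mS(x)]$, where
\[
f_\mS(x)=\tfrac12(\mA x-b)^\top\mS(\mS^\top\mA\mB^{-1}\mA^\top\mS)^\dagger\mS^\top(\mA x-b).
\]
We call $(\mA,b,\mB,\cD)$ an \emph{instance} if it satisfies their \emph{exactness} assumption, that is, if the minimizers of $f$ are the solutions of the system. Put
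\[
\mZ=\mA^\top\mS(\mS^\top\mA\mB^{-1}\mA^\top\mS)^\dagger\mS^\top\mA,\qquad
\mP=\mB^{-1/2}\mZ\mB^{-1/2},\qquad \mW=\Exp[\mP].
\]
We write $\mu=\lambda^+_{\min}$ and $L=\lambda_{\max}\le1$ for the extreme nonzero eigenvalues of $\mW$, and $\kappa=L/\mu$.

The method of \cite{SDTR} has $\tau$ workers, a stepsize $\omega$ and a damping factor $\theta$. Its analysis places the best stepsize in $[1,\omega^\star]$, where $\omega^\star=2/(\mu+L)$. When $\mu+L\ge1$ and $\tau\to\infty$, it gives the complexity bound $(\kappa+3)/4$, against the bound $\kappa$ of \cite{RT} for the synchronous method.

\subsection{Contribution}
We study the algorithm of \cite{SDTR} unchanged, with arbitrary constants $\theta\in(0,1]$ and $\omega>0$. Complexity means $1/(1-\rho)$, where $\rho$ is the asymptotic mean-square convergence factor per unit of time. A gradient takes at least one unit. Our results are the following; also see Table~\ref{tab}.
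\begin{itemize}
\item \textbf{Equal speeds.} Let all workers take one unit and report in a fixed cyclic order. On every instance, for every $\theta$ and every $\omega\le1/\mu$, the synchronous method with the same workers and a tuned stepsize has at most the asynchronous complexity (Theorem~\ref{thm:equal}). This covers all of $[1,\omega^\star]$, including the range $[2,\omega^\star]$ left open in \cite{SDTR}. For $\omega>1/\mu$, the same holds up to an additive $2$.
\item \textbf{A lower bound for every schedule.} Let each gradient take between $1$ and $R$ units, and put
\begin{equation}\label{eq:Gamma}
\Gamma=\min\{\tau L,\ (\tau L)^{1/3},\ R,\ \sqrt\kappa\}.
\end{equation}
For every deterministic schedule and every $(\theta,\omega)$, some $3\times3$ instance with the given $\mu$ and $L$ has complexity $\Omega(\kappa/\Gamma)$ (Theorem~\ref{thm:lower}). The speeds may vary arbitrarily over time, and $R=\infty$ is allowed.
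\item \textbf{A matching example.} Given $\tau,R,\mu,L$, we construct a periodic schedule and parameters with complexity $O(\kappa/\Gamma)$ on all instances with these $\mu$ and $L$ (Theorem~\ref{thm:upper}). For $\tau L\ge1$, this gains a factor of order $\Gamma$ over the synchronous method, even if the latter runs \emph{all} workers at top speed. The example needs the freedom to slow workers down and to order their reports.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Case & Complexity & Reference\\\hline
Parallel SGD & $\tau\to\infty$ & $\le\kappa$ & \cite{RT}\\
Asynchronous SGD & $\mu+L\ge1$, $\tau\to\infty$ & $\le(\kappa+3)/4$ & \cite{SDTR}\\\hline
Parallel SGD & tuned, $\tau\to\infty$ & $(\kappa+1)^2/(4\kappa)$ & Lemma~\ref{lem:sync}\\
Asynchronous SGD & cyclic, $\omega\le1/\mu$, any instance & $\ge$ that of tuned parallel SGD & Theorem~\ref{thm:equal}\\
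Asynchronous SGD & best schedule and $(\theta,\omega)$, worst instance & $\Theta(\kappa/\Gamma)$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\\hline
\end{tabular}
\caption{Complexities. In \cite{SDTR} the time unit is set by the slowest worker; here it is the minimum time for a gradient. The two units agree for equal speeds.}\label{tab}
\end{table}

\subsection{Centralized algorithms---Related work}
The damped update was introduced by Feyzmahdavian et al.\ \cite{FAJ}. Asynchronous randomized linear solvers were analyzed by Liu et al.\ \cite{LWS}, Avron et al.\ \cite{ADG}, and recently Carson and Ma \cite{CaM}, who give conditions under which delays do little harm.

Arjevani et al.\ \cite{ASS} are closest to our first result. For quadratics and a constant delay, they obtain bounds of essentially the same order as those for minibatch SGD; also see Stich et al.\ \cite{SMJ}. Bounds of this kind cannot decide a factor four, nor compare the methods on a given instance. We borrow their use of generating functions, and the term $\sqrt\kappa$ in \eqref{eq:Gamma} is the classical degree barrier that also underlies their lower bound.

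Mishchenko et al.\ \cite{MBEW} and Koloskova et al.\ \cite{KSJ} replaced the maximum delay by the number of workers in the upper bounds. We use their observation that sums over delays telescope worker by worker. Alistarh et al.\ \cite{ADK} and Attia et al.\ \cite{AGK} exhibit adversarial delays that slow the method down, whereas our lower bound has to hold for the most helpful delays. Tyurin and Richt\'arik \cite{TR} found optimal time complexities under bounded variance, and Begunov and Tyurin \cite{BT} showed that synchronous methods nearly attain them in many regimes. Those complexities do not improve when a worker slows down.

The idea behind our example is due to Mitliagkas et al.\ \cite{MZHR}, who showed that independent geometric delays turn the \emph{expected} update into a heavy-ball step. We need mean-square convergence for finitely many workers with deterministic computing times, and it is the variance that produces the cube root. With explicit momentum, large minibatches give the rate $\sqrt\kappa$, as shown by Bollapragada et al.\ \cite{BCW}; see Morwani et al.\ \cite{MMNK} for the trade-offs involved. Our lower bounds do not apply to such methods. Finally, potential theory is a standard tool for polynomial iterations; we refer to Driscoll et al.\ \cite{DTT}.

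\paragraph*{Notation} Matrices are bold, $e_i$ is a coordinate vector, and $\one$ is the all-ones vector. Matrices carry the trace inner product. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Appendix~\ref{sec:gloss} lists the main symbols.

\paragraph*{Organization} Section~\ref{sec:key} treats the synchronous method and Section~\ref{sec:async} defines the asynchronous one. We state the results in Section~\ref{sec:conv} and prove them in Appendix~\ref{sec:proofs}.

\section{Stochastic reformulation of a linear system: A few basic facts}\label{sec:key}
Let $x_\star$ be the $\mB$-projection of $x_0$ onto the solution set, and let $r=\mB^{1/2}(x-x_\star)$, so that $\|r\|=\|x-x_\star\|_\mB$. Gradients are taken in the $\mB$-inner product. By \cite{RT}, $\mP$ is an orthogonal projector, $\mB^{1/2}\nabla f_\mS(x)=\mP r$, and the initial error $r_0$ ranges over ${\rm Im}(\mW)$. Almost surely $\mP$ vanishes on the null space of $\mW$, so all errors stay in ${\rm Im}(\mW)$. We restrict all matrices to this space. Then $\mu\mI\preceq\mW\preceq L\mI$.

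\subsection{Parallel method}
With stepsize $\gamma>0$ and independent copies $\mP_{k,i}$ of $\mP$, the synchronous method of \cite{RT} is
\[
r_{k+1}=\Big(\mI-\frac\gamma\tau\sum_{i=1}^\tau\mP_{k,i}\Big)r_k.
\]
We charge it one time unit per step. Its convergence factor and tuned complexity are
\[
\rho_s(\gamma)=\sup_{x_0}\limsup_{k\to\infty}\big(\Exp\|r_k\|^2\big)^{1/k},\qquad
\chi_s=\inf_{\gamma:\,\rho_s(\gamma)<1}\frac1{1-\rho_s(\gamma)}.
\]
We record a standard estimate.

\begin{lemma}\label{lem:sync}
On every instance, $\frac{(\kappa+1)^2}{4\kappa}\le\chi_s\le\kappa+\frac1{\tau\mu}$, and $\chi_s\to\frac{(\kappa+1)^2}{4\kappa}$ as $\tau\to\infty$.
\end{lemma}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\section{Asynchronous parallel SGD}\label{sec:async}
Every worker receives $x_0$ at time $T_0=0$. A worker takes an SGD step from the point it holds and reports the result. The master averages the result into its iterate and returns the new iterate to that worker.

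\begin{definition}
A \emph{schedule} is a deterministic sequence $(i_t,T_t)_{t\ge1}$ with $T_1\le T_2\le\cdots$, in which update $t$ comes from worker $i_t$ at time $T_t$. Let $\sigma(t)$ be the previous update of the same worker, or $0$ if there is none. For $R\in[1,\infty]$, it is a \emph{$(\tau,R)$-schedule} if at most $\tau$ workers occur, each infinitely often, and
\[
1\le T_t-T_{\sigma(t)}\le R\qquad\text{for all }t\ge1.
\]
The \emph{cyclic schedule} has $\tau$ workers, $\sigma(t)=\max\{t-\tau,0\}$ and $T_t=\lceil t/\tau\rceil$.
\end{definition}

Simultaneous reports are processed one at a time, in the order of $t$. Note that $t\le\tau T_t$, and that $\sigma$ takes the value $0$ at most $\tau$ times and every other value once. With independent $\mS_t\sim\cD$, the algorithm of \cite{SDTR} is
\[
x_t=(1-\theta)x_{t-1}+\theta\big(x_{\sigma(t)}-\omega\nabla f_{\mS_t}(x_{\sigma(t)})\big).
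\]
Writing $\eta=\theta\omega$, we obtain
\begin{equation}\label{eq:alg}
\boxed{r_t=(1-\theta)r_{t-1}+(\theta\mI-\eta\mP_t)r_{\sigma(t)}.}
\end{equation}
Its convergence factor and complexity are
\[
\rho_a=\sup_{x_0}\limsup_{t\to\infty}\big(\Exp\|r_t\|^2\big)^{1/T_t},\qquad\chi_a=\frac1{1-\rho_a},
\]
with $\chi_a=\infty$ if $\rho_a\ge1$.

\section{Convergence analysis: Comparison with the synchronous parallel method}\label{sec:conv}
\subsection{Key results used in the analysis}
For $s\ge0$, define polynomials in $\lambda$ by $h_{t,s}=0$ for $t<s$, $h_{s,s}=1$, and
\begin{equation}\label{eq:h}
h_{t,s}(\lambda)=(1-\theta)h_{t-1,s}(\lambda)+(\theta-\eta\lambda)h_{\sigma(t),s}(\lambda)\qquad(t>s).
\end{equation}
Put $p_t=h_{t,0}$ and $\xi_s=(\mW-\mP_s)r_{\sigma(s)}$. Induction on $t$ gives
\begin{equation}\label{eq:voc}
r_t=p_t(\mW)r_0+\eta\sum_{s=1}^th_{t,s}(\mW)\xi_s,
\end{equation}
and, because a gradient takes at least one unit,
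\begin{equation}\label{eq:deg}
\deg h_{t,s}\le T_t-T_s,\qquad h_{t,s}(0)\ge(1-\theta)^{t-s},\qquad p_t(0)=1\qquad(t\ge s).
\end{equation}
The $\xi_s$ are martingale differences, so the terms of \eqref{eq:voc} are uncorrelated.

We quote two classical results. The first is one direction of the Schur--Cohn criterion.

\begin{theorem}[Schur--Cohn; see \cite{PY}]\label{thm:SC}
Let $q$ be a real polynomial of degree at most $\tau$ without zeros in $|z|\le1$. Let $q^*(z)=z^\tau q(1/z)$, and let $\mV$ be the $\tau\times\tau$ lower shift matrix. Then $\|q(\mV)x\|>\|q^*(\mV)x\|$ for all $x\ne0$.
\end{theorem}

\begin{theorem}[Majorization by harmonic measure; see {\cite[Chapters 4 and 5]{Ran}}]\label{thm:HM}
\mbox{}
\begin{enumerate}
\item[(a)] For real $y<l<l'$, there is a probability measure $\nu$ on $[l,l']$ such that every nonzero polynomial $p$ satisfies
\[
\log|p(y)|\le\int\log|p|\,d\nu+2(\deg p)\sqrt{\frac{l-y}{l'-l}}.
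\]
\item[(b)] There is an absolute $c_0\in(0,1)$ and, for each $\mu>0$, a probability measure $\nu$ on $[\mu,2\mu]$ such that every nonzero polynomial $p$ satisfies
\[
\log|p(0)|\le c_0\int\log|p|\,d\nu+(1-c_0)\log\max_{|z|=4\mu}|p(z)|.
\]
\end{enumerate}
\end{theorem}

In (a), the domain is the complement of $[l,l']$ in the sphere. Its Green function with pole at infinity equals $2\,{\rm arcsinh}\sqrt{(l-y)/(l'-l)}$ at $y$. In (b), the domain is the disc $|z|<4\mu$ slit along $[\mu,2\mu]$.

\subsection{Case 1: Equal speeds}
The cyclic schedule makes $\tau$ updates per unit of time, so it has $c=1$ in the notation of \cite{SDTR}. The projectors $\mP_t$ need not commute with $\mW$, and therefore the noise couples all pairs of eigenvalues. The next lemma controls one such pair.

\begin{lemma}\label{lem:pair}
Let $\tau\ge2$ and $a\ge0$. Call a real number $\beta$ \emph{stable} if $1-az-\beta z^\tau$ has no zeros in $|z|\le1$, and write $(1-az-\beta z^\tau)^{-1}=\sum_{k\ge0}\tilde h_k(\beta)z^k$. For stable $\beta,\beta'$, the sum $\sum_k\tilde h_k(\beta)\tilde h_k(\beta')$ is positive. Its reciprocal $D(\beta,\beta')$ satisfies the following.
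\begin{enumerate}
\item[(i)] If $a\le1$, then with the positive numbers $u=1-a-\beta$ and $u'=1-a-\beta'$,
\[
D(\beta,\beta')\le\tau\big[(1-a+a/\tau)(u+u')-uu'\big].
\]
\item[(ii)] If $a>1$, then with $\Sigma=\sum_{k=0}^{\tau-1}a^{2k}$,
\[
D(\beta,\beta')\le\big[1-(a^\tau+\Sigma\beta)(a^\tau+\Sigma\beta')\big]/\Sigma.
\]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\begin{theorem}[Equal speeds]\label{thm:equal}
Consider any instance, the cyclic schedule with any $\tau\ge1$, and any $\theta\in(0,1]$. Then
\[
\boxed{\chi_s\le\chi_a\quad\text{if }0<\omega\le1/\mu,\qquad\qquad\chi_s\le\chi_a+2\quad\text{for every }\omega>0.}
\]
\end{theorem}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\begin{remark}
Since $\omega^\star\le1/\mu$, the first inequality covers all parameters recommended in \cite{SDTR}. Their tables list, for $c=1$, numbers of processors at which the asynchronous method becomes better. These are points where two upper bounds cross; on the cyclic schedule the true complexities never do. Moreover, Lemma~\ref{lem:sync} gives $\chi_s>(\kappa+2)/4$. Hence, on this schedule, their limit $(\kappa+3)/4$ can be lowered by at most $1/4$ with $\omega\le1/\mu$, and by at most $9/4$ with any $\omega$.
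\end{remark}

\subsection{Case 2: Arbitrary speeds}
Fix $0<\mu\le L\le1$, an integer $\tau\ge1$ and $R\in[1,\infty]$, and let $\Gamma$ be as in \eqref{eq:Gamma}.

\subsubsection{Lower bounding the complexity}
For $\lambda\in[\mu,L]$, let $\mathcal I_\lambda$ be the instance with $\mA=\mB=\mI_3$, $b=0$, and a diagonal $\mS$ whose entries are independent Bernoulli variables with means $\mu,\lambda,L$. Here $\mP=\mS$ and $\mW={\rm Diag}(\mu,\lambda,L)$. Fast convergence on all these instances imposes three constraints.

\begin{lemma}\label{lem:constraints}
Let $\kappa\ge4$. Fix a $(\tau,R)$-schedule, $\theta\in(0,1]$ and $\omega>0$, and let $N=\liminf_t t/T_t$. Suppose that $\rho_a\le e^{-2\alpha}$ on every $\mathcal I_\lambda$, where $\alpha>0$. Then
\begin{enumerate}
\item[(i)] $\alpha\kappa\lesssim N\eta L$;
\item[(ii)] $(\alpha\kappa)^2\lesssim\min\{\kappa,\ R^2,\ \tau\eta L,\ \omega L\}$;
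\item[(iii)] $\eta^2L\min\{N,1/\theta\}\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

Part (i) limits the progress by the total stepsize per unit of time. Part (ii) comes from the stability of the mean, and part (iii) from that of the variance. The cube root appears when we multiply (i) by (ii) and apply (iii).

\begin{theorem}[Lower bound]\label{thm:lower}
For every $(\tau,R)$-schedule, every $\theta\in(0,1]$ and every $\omega>0$, there is $\lambda\in[\mu,L]$ such that $\chi_a\gtrsim\kappa/\Gamma$ on $\mathcal I_\lambda$.
\end{theorem}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\subsubsection{A schedule that attains the bound}\label{sec:construction}
Let $K,M$ be integers with $1\le K\le M\le2K/L$. The positive integer $A_0$ and the number $\epsilon>0$ are absolute constants, fixed in the proofs. For $1\le d\le K$, put
\[
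a_d=\Big(1-\frac dK\Big)e^{-d/K},\qquad w_1=\lfloor Ma_1\rfloor+A_0M,\qquad w_d=\lfloor Ma_d\rfloor\quad(d\ge2).
\]
In each unit of time, the master will receive $w_d$ gradients of age $d$. The slowly decaying weights act as momentum. The extra weight at age one imitates the extra weight that Nesterov's method \cite{Nes} gives to its newest gradient, and it damps the noise.

Let $N=\sum_dw_d\le(A_0+K)M$. Sort the $N$ pairs $(d,k)$ with $1\le k\le w_d$ by the value $k/w_d$, breaking ties arbitrarily. Let $d_j$ be the first entry of the $j$th pair, which we call \emph{slot} $j$. For $n\ge0$ and $1\le j\le N$, update $t=nN+j$ is made at time $T_t=n+1$ by the worker labeled $(j,\ n\bmod d_j)$. Thus,
\[
\sigma(t)=\max\{t-d_jN,0\}.
\]
A worker in slot $j$ takes exactly $d_j$ units for every gradient after its first, and between $1$ and $d_j$ units for the first. The number of workers is
\begin{equation}\label{eq:workers}
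\sum_d d\,w_d\le(A_0+1)K^2M.
\end{equation}
We use the parameters
\begin{equation}\label{eq:params}
\eta=\frac\epsilon{2K},\qquad\theta=\frac{\eta\mu M}N,\qquad\omega=\frac\eta\theta,\qquad
\alpha=\epsilon\min\Big\{\eta\mu MK,\ \frac1K\Big\}.
\end{equation}

\begin{lemma}\label{lem:energy}
There are absolute constants $A_0,\epsilon_0,C_2$ such that, for $0<\epsilon\le\epsilon_0$, the above schedule and parameters satisfy
\[
\sum_{t\ge s}e^{2\alpha(T_t-T_s)}\,\lambda\,h_{t,s}(\lambda)^2\le\frac{C_2K}\eta\qquad\text{for all }s\ge1,\ \lambda\in[\mu,L].
\]
\end{lemma}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
There are a periodic $(\tau,R)$-schedule and constants $\theta\in(0,1]$, $\omega>0$, all depending only on $\tau,R,\mu,L$, with the following property. On every instance for which the nonzero eigenvalues of $\mW$ lie in $[\mu,L]$, and for all $x_0$ and $t$,
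\[
\Exp\|x_t-x_\star\|_\mB^2\le\frac{C\kappa^3}\mu\exp\Big(-\frac{\Gamma\,T_t}{C\kappa}\Big)\|x_0-x_\star\|_\mB^2,
\]
where $C$ is an absolute constant. In particular, $\chi_a\lesssim\kappa/\Gamma$.
\end{theorem}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\subsection{Comparing the complexities}
Take the infimum over all $(\tau,R)$-schedules and all $(\theta,\omega)$, and the supremum over all instances with the given $\mu$ and $L$. Theorems~\ref{thm:lower} and \ref{thm:upper} give
\[
\boxed{\inf\sup\chi_a\ \asymp\ \frac1{\tau\mu}+\frac\kappa{(\tau L)^{1/3}}+\frac\kappa R+\sqrt\kappa.}
\]
\begin{itemize}
\item \textbf{Effect of varying $\tau$.} Up to $\tau=1/L$, the speedup is linear in $\tau$, and the synchronous method achieves it too. Beyond this point $\chi_s\asymp\kappa$ by Lemma~\ref{lem:sync}, while the asynchronous method keeps improving like $\tau^{1/3}$ until one of the last two terms takes over.
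\item \textbf{Effect of varying $R$.} Workers whose speeds differ by a bounded factor give only a bounded gain. The complexity $O(\sqrt\kappa)$ is attainable exactly when $R\gtrsim\sqrt\kappa$ and $\tau\gtrsim\kappa^{3/2}/L$.
\item \textbf{Effect of varying $\omega$.} If $\omega\le\omega^\star$, then $\omega L\le2$. By Lemma~\ref{lem:constraints}(ii), the worst-case complexity is then $\Omega(\kappa)$ on every schedule. So the range $[1,\omega^\star]$, which optimizes the bound of \cite{SDTR}, must be left to obtain more than a constant gain.
\end{itemize}

\appendix
\section{Proofs of the Theorems and Lemmas}\label{sec:proofs}

\paragraph*{Proof of Lemma~\ref{lem:sync}}
We have $\Exp r_{k+1}=(\mI-\gamma\mW)\Exp r_k$. Since $\mP^2=\mP$, we also have
\[
\Exp[\|r_{k+1}\|^2\mid r_k]=r_k^\top\big[(\mI-\gamma\mW)^2+\tfrac{\gamma^2}\tau(\mW-\mW^2)\big]r_k.
\]
Therefore,
\[
\max_{\lambda\in\{\mu,L\}}(1-\gamma\lambda)^2\le\rho_s(\gamma)\le\max_{\lambda\in[\mu,L]}\big[(1-\gamma\lambda)^2+\gamma^2\lambda/\tau\big].
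\]
The left side has minimum $(\frac{\kappa-1}{\kappa+1})^2$, attained at $\gamma=\omega^\star$. This gives the lower bound and the limit. For $\gamma=1/(L+1/\tau)$, the right side is at most $1-\gamma\mu$. \qed

\paragraph*{Proof of Lemma~\ref{lem:pair}}
Put $n=\tau-1$, $p=\beta\beta'$ and $\beta_0=1-a$. For stable $\beta$, the polynomial $1-az-\beta z^\tau$ is positive on $[0,1]$. Hence $\beta,\beta'<\beta_0$.

Let $\mC$ be the $n\times n$ matrix with $1$ on the diagonal and $-a$ just below it. Let $\mH$ be $\mC$ with the order of its rows reversed. Then $\mH$ is symmetric, and
\[
\mH^2=\mC^\top\mC,\qquad\mH e_n=e_1,\qquad\mH\one=\beta_0\one+ae_n.
\]
Apply Theorem~\ref{thm:SC} to $q(z)=1-az-\beta z^\tau$ and $x=(0,y)$ with $y\in\mathbb R^n\setminus\{0\}$. Here $q(\mV)x=(0,\mC y)$ and $q^*(\mV)x=-\beta x$, so $\|\mH y\|>|\beta|\|y\|$. The same holds for $\beta'$. Thus,
\begin{equation}\label{eq:eig}
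\text{every eigenvalue of $\mH$ has modulus larger than $|\beta|$ and $|\beta'|$.}
\end{equation}
In particular, $\mH^2-p\succ0$. Here and below in this proof, we omit identity matrices.

\emph{Step 1: A formula for $D$.} Let $U_k=\sum_j\tilde h_j(\beta)\tilde h_{j+k}(\beta')$ for $k\in\mathbb Z$, where $\tilde h_j=0$ for $j<0$. The recurrences for $\tilde h$ give, for $k\ge1$,
\[
U_k=aU_{k-1}+\beta'U_{k-\tau},\qquad U_{-k}=aU_{1-k}+\beta U_{\tau-k},\qquad U_0=1+aU_{-1}+\beta'U_{-\tau}.
\]
With $y=(U_1,\dots,U_n)^\top$ and $y'=(U_{-1},\dots,U_{-n})^\top$, these imply
\[
\mH y=aU_0e_n+\beta'y',\qquad\mH y'=aU_0e_n+\beta y,\qquad(1-p)U_0=1+a(e_1+\beta'e_n)^\top y'.
\]
The first two equations give $(\mH^2-p)y'=aU_0(\mH+\beta)e_n$. By the third, $U_0D=1$, where
\begin{equation}\label{eq:D}
D=1-p-a^2e_n^\top(\mH+\beta)(\mH+\beta')(\mH^2-p)^{-1}e_n.
\end{equation}
Expanding the inverse in a geometric series shows that $1-D$ is the $\ell^2$ inner product of $F(\beta)$ and $F(\beta')$, where
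\[
F(\beta)=\Big(\beta,\ \big(a\beta^k\mH^{-k-1}(\mH+\beta)e_n\big)_{k\ge0}\Big).
\]
Taking $\beta'=\beta$ gives $\|F(\beta)\|^2=1-1/\sum_k\tilde h_k(\beta)^2<1$. By Cauchy--Schwarz, $D>0$.

\emph{Step 2: Part (ii).} If $a>1$, then $\beta,\beta'<0$ and $p>0$. By \eqref{eq:eig}, $(\mH+\beta)(\mH+\beta')\succ0$. So replacing $(\mH^2-p)^{-1}$ by $\mH^{-2}$ can only increase \eqref{eq:D}. Since $\mH^{-1}e_n=(1,a,\dots,a^{n-1})^\top$, we get
\[
D\le1-a^2-a^\tau(\beta+\beta')-\Sigma p.
\]
This is the claim, because $(1-a^2)\Sigma=1-a^{2\tau}$.

\emph{Step 3: Part (i).} Now $\beta_0\ge0$. Let $v=(\mH^2-p)\one-a(\mH+\beta)e_n$, and define $v'$ by exchanging $\beta$ and $\beta'$. Using \eqref{eq:D} and $\|\mH\one\|^2=1+(n-1)\beta_0^2$, we find
\begin{align*}
D+v^\top(\mH^2-p)^{-1}v'&=2+(\tau-2)\beta_0^2-\tau p-a(2+\beta+\beta')\\
&=(\tau\beta_0+a)(u+u')-\tau uu'.
\end{align*}
It remains to show that $v^\top(\mH^2-p)^{-1}v'\ge0$. Since $ae_n=(\mH-\beta_0)\one$, we have two expressions for $v$:
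\[
v=\big[\beta_0(\mH+\beta)-\beta(\mH+\beta')\big]\one=(\beta_0^2-p)\one+au\,e_n.
\]
Suppose that $\beta,\beta'\le0$. By \eqref{eq:eig}, on each eigenvector of $\mH$ the bracket is zero or has the sign of the eigenvalue. The same is true of the bracket for $v'$. So every eigenvector contributes a nonnegative term.

Otherwise $p\le\beta_0^2$, and $v,v'$ have nonnegative entries by the second expression. The matrix $\mH^2-p$ is positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse \cite[Chapter 6]{BP}, and the claim follows. \qed

\paragraph*{Proof of Theorem~\ref{thm:equal}}
For $\tau=1$, \eqref{eq:alg} is the parallel method with $\gamma=\eta$. So let $\tau\ge2$, and assume $\rho_a<1$, as otherwise there is nothing to prove. Choose coordinates with $\mW={\rm Diag}(\lambda_i)$. Fix $\varrho\in(\rho_a,1)$ and put
\[
y=\varrho^{1/(2\tau)},\qquad a=(1-\theta)/y,\qquad\beta_i=(\theta-\eta\lambda_i)/y^\tau.
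\]
On the cyclic schedule, $h_{s+k,s}(\lambda_i)=y^k\tilde h_k(\beta_i)$ for $s\ge1$. Taking differences in \eqref{eq:h} gives $p_t-p_{t-1}=-\eta\lambda h_{t,1}$. For $r_0=e_i$ we have $p_t(\lambda_i)^2\le\Exp\|r_t\|^2$. Hence $\tilde h_k(\beta_i)$ decays geometrically, and every $\beta_i$ is stable. Write $D_{ij}=D(\beta_i,\beta_j)>0$.

\emph{Step 1: A bound on the noise.} On symmetric matrices, define
\[
\cN(\mY)=\Exp[(\mP-\mW)\mY(\mP-\mW)],\qquad
\cT(\mY)_{ij}=\frac{\eta^2}{\varrho D_{ij}}\cN(\mY)_{ij}.
\]
The map $\cN$ is self-adjoint and preserves positive semidefiniteness. The map $\cT$ also preserves it, because $(1/D_{ij})$ is a Gram matrix.

Let $\mX_t$ be the sum of $\Exp[r_tr_t^\top]$ over the starting points $r_0=e_i$, so that $\mX_0=\mI$. The series $\mX=\sum_{t\ge0}y^{-2t}\mX_t$ converges because $\varrho>\rho_a$. By \eqref{eq:voc},
\[
\mX_t\succeq\eta^2\sum_{s=\tau}^th_{t,s}(\mW)\,\cN(\mX_{s-\tau})\,h_{t,s}(\mW)\qquad(t\ge1).
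\]
Summing with weights $y^{-2t}$ gives $\mX\succeq\mI+\cT(\mX)$. Thus $\mX\succ0$ and $\cT(\mX)\preceq(1-\|\mX\|^{-1})\mX$. Every symmetric matrix lies between two multiples of $\mX$, so $\cT$ has spectral radius below one. Moreover, $\cT$ is self-adjoint for the inner product $\sum_{i,j}D_{ij}\mY_{ij}\mY'_{ij}$. Its Rayleigh quotients are therefore at most one, that is,
\begin{equation}\label{eq:noiseform}
\langle\mY,\cN(\mY)\rangle\le\frac\varrho{\eta^2}\sum_{i,j}D_{ij}\mY_{ij}^2\qquad\text{for all symmetric }\mY.
\end{equation}

\emph{Step 2: Transfer to the parallel method.} Its second moments evolve by the map
\[
\cM(\mY)=(\mI-\gamma\mW)\mY(\mI-\gamma\mW)+\tfrac{\gamma^2}\tau\cN(\mY).
\]
This map preserves the positive semidefinite cone, so its spectral radius is an eigenvalue by the Perron--Frobenius theorem for cones \cite[Chapter 1]{BP}. It is also self-adjoint. Hence \eqref{eq:noiseform} gives
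\begin{equation}\label{eq:transfer}
\rho_s(\gamma)\le\max_{i,j}\Big[(1-\gamma\lambda_i)(1-\gamma\lambda_j)+\frac{\gamma^2\varrho}{\tau\eta^2}D_{ij}\Big].
\end{equation}

\emph{Step 3: The case $a\le1$.} Put $u_i=1-a-\beta_i$ and
\[
m=1-a+a\,\frac{1-y}{1-y^\tau}\ \ge\ 1-a+\frac a\tau,\qquad\gamma=\frac\eta m.
\]
Since $\theta=1-ay$, we have $\eta\lambda_i=(1-y^\tau)m+y^\tau u_i$. Thus $1-\gamma\lambda_i=y^\tau(1-u_i/m)$. By Lemma~\ref{lem:pair}(i), each bracket in \eqref{eq:transfer} is at most
\[
\varrho\Big[\Big(1-\frac{u_i}m\Big)\Big(1-\frac{u_j}m\Big)+\frac{m(u_i+u_j)-u_iu_j}{m^2}\Big]=\varrho.
\]
So $\chi_s\le1/(1-\varrho)$. If $\omega\le1/\mu$, then the $\beta_i$ belonging to $\mu$ is nonnegative, and its stability forces $a<1$. Letting $\varrho\downarrow\rho_a$ proves the first claim.

\emph{Step 4: The case $a>1$.} Here $\Sigma\ge\tau$. Put
\[
\zeta=(1-\theta)^\tau+\Sigma\theta\ge1,\qquad\delta=\frac\tau\Sigma\le1,\qquad\gamma=\frac{\tau\eta}\zeta,\qquad
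z_i=\frac{y^\tau(a^\tau+\Sigma\beta_i)}\zeta=1-\frac{\Sigma\eta\lambda_i}\zeta<1.
\]
Then $1-\gamma\lambda_i=1-\delta+\delta z_i$, and so
\[
(1-\gamma\lambda_i)(1-\gamma\lambda_j)=1-\delta+\delta z_iz_j-\delta(1-\delta)(1-z_i)(1-z_j)\le1-\delta+\delta z_iz_j.
\]
By Lemma~\ref{lem:pair}(ii), the last term in \eqref{eq:transfer} is at most $\delta(\varrho/\zeta^2-z_iz_j)$. Hence $\rho_s(\gamma)\le1-\delta(1-\varrho)$. From $a\le1/y$ and convexity,
\[
\frac1\delta\le\frac1\tau\sum_{k=0}^{\tau-1}\varrho^{-k/\tau}\le1+\frac{1-\varrho}{2\varrho}.
\]
In both cases, therefore, $\chi_s\le\frac1{1-\varrho}+\frac1{2\varrho}$. Letting $\varrho\downarrow\max\{\rho_a,1/2\}$ gives $\chi_s\le\max\{\chi_a,2\}+1\le\chi_a+2$. \qed

\paragraph*{Proof of Lemma~\ref{lem:constraints}}
The claims become weaker as $\tau$ grows, so assume that exactly $\tau$ workers occur. Each reports at least $T_t/R-1$ times before time $T_t$. Hence $\tau/R\le N\le\tau$.

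Let $q_t(\lambda)=\Exp\|r_t\|^2$ on $\mathcal I_\lambda$ with $r_0=e_2$. By \eqref{eq:voc},
\begin{equation}\label{eq:q}
q_t(\lambda)=p_t(\lambda)^2+\eta^2\lambda(1-\lambda)\sum_{s=1}^th_{t,s}(\lambda)^2q_{\sigma(s)}(\lambda).
\end{equation}
By \eqref{eq:alg}, $q_t\le(1+\eta)^{2t}$, so $T_t^{-1}\log q_t$ is uniformly bounded above. Fatou's lemma then gives, for every probability measure $\nu$ on $[\mu,L]$,
\begin{equation}\label{eq:fatou}
\limsup_t\frac2{T_t}\int\log|p_t|\,d\nu\le\limsup_t\frac1{T_t}\int\log q_t\,d\nu\le-2\alpha.
\end{equation}
In particular, both integrals are bounded above uniformly in $t$.

\emph{Step 1: The polynomials $p_t$ on the negative axis.} By \eqref{eq:h}, $p_t(\lambda)$ is a convex combination of powers of $1-\omega\lambda$. Thus $|p_t(z)|\le p_t(-|z|)$ for complex $z$. For $v>0$, the quantity $\log p_t(-v)$ is a nondecreasing convex function of $\log(1+\omega v)$ that vanishes at zero.

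Fix a sequence of indices $n$ along which $n/T_n\to N$. Along this sequence, define
\[
\psi(v)=\limsup_n\frac1{T_n}\max_{t\le n}\log p_t(-v)\qquad(v>0).
\]
Then $\psi(v)$ and $\psi(v)/\log(1+\omega v)$ are nondecreasing. With $v_0=(\theta+1/\tau)/\eta$, we claim that
\begin{equation}\label{eq:four}
\psi(v)\le N\eta v,\qquad\alpha\lesssim\psi(4\mu),\qquad\psi(v)\le4\sqrt{v/L}\ \ (v\ge\mu),\qquad\psi(v_0)\ge\frac N{4\tau}.
\end{equation}
The first inequality holds because $p_t(-v)\le(1+\eta v)^t$. The second follows from Theorem~\ref{thm:HM}(b), $p_n(0)=1$ and \eqref{eq:fatou}. The third follows from Theorem~\ref{thm:HM}(a) on $[\mu,L]$ with $y=-v$, together with \eqref{eq:deg}, \eqref{eq:fatou} and $\kappa\ge4$.

For the fourth, let $b_t=\log p_t(-v_0)\ge0$ and $\delta=(\theta+\eta v_0)/(1+\eta v_0)\le1$. By \eqref{eq:h} and the concavity of the logarithm,
\[
(1-\delta)(b_t-b_{t-1})+\delta(b_t-b_{\sigma(t)})\ge\log(1+\eta v_0).
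\]
Sum over $1\le t\le n$. The first differences telescope, and the second ones telescope separately for each worker. Hence
\[
(1+\delta\tau)\max_{t\le n}b_t\ge n\log(1+\eta v_0).
\]
Here $1+\delta\tau\le2\tau\eta v_0$, and $\log(1+\eta v_0)\ge\eta v_0/2$ because $\eta v_0\le2$. This proves \eqref{eq:four}. Its first two inequalities give (i), and in particular $N>0$.

\emph{Step 2: Part (ii).} Put $v_1=\max\{v_0,4\mu\}$. We claim that
\begin{equation}\label{eq:slope}
\frac{\psi(4\mu)}{4\mu}\le8\,\frac{\psi(v_1)}{v_1}.
\end{equation}
We may assume $v_1=v_0$. If $\theta\le1/\tau$, then $v_0\le2/(\eta\tau)$, and \eqref{eq:four} gives $8\psi(v_0)/v_0\ge N\eta\ge\psi(4\mu)/(4\mu)$. If $\theta>1/\tau$, then $\omega v_0\le2$, and
\[
\frac{\psi(4\mu)}{4\mu\omega}\le\frac{\psi(4\mu)}{\log(1+4\mu\omega)}\le\frac{\psi(v_0)}{\log(1+\omega v_0)}\le\frac{2\psi(v_0)}{\omega v_0}.
\]
This proves \eqref{eq:slope}. Combining it with \eqref{eq:four}, we get
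\[
\alpha\kappa\lesssim L\psi(v_1)/v_1\lesssim\sqrt{L/v_1}.
\]
By definition, $v_1\ge\max\{\mu,\ 1/(\tau\eta),\ 1/\omega\}$. Also,
\[
4\sqrt{v_1/L}\ge\psi(v_1)\ge\psi(v_0)\ge\frac N{4\tau}\ge\frac1{4R}.
\]
These four lower bounds on $v_1$ give (ii).

\emph{Step 3: Part (iii).} Let $\nu$ be the measure of Theorem~\ref{thm:HM}(a) for $[L/4,L/2]\subseteq[\mu,L]$ and $y=0$. On this interval, $\lambda(1-\lambda)\ge L/8$. Put $\ell_t=\int\log q_t\,d\nu$. These numbers are finite, since $\ell_t\ge2\int\log|p_t|\,d\nu\ge-4T_t$, and they are bounded above by \eqref{eq:fatou}. Let $\Delta_t=\sup_s\ell_s-\ell_t\ge0$.

Let $m=\lceil\min\{N,1/(2\theta)\}\rceil$. For $0\le j<m\le t$, we have $h_{t,t-j}(0)\ge1-j\theta\ge1/2$. So Theorem~\ref{thm:HM}(a) and \eqref{eq:deg} give
\[
\int\log h_{t,t-j}^2\,d\nu\ge-\log4-4(T_t-T_{t-j}).
\]
Keep only the last $m$ terms of the sum in \eqref{eq:q}, apply the AM--GM inequality, take logarithms and integrate. This yields
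\[
\log\frac{m\eta^2L}{32}+\Delta_t\le\frac1m\sum_{j=0}^{m-1}\big[\Delta_{\sigma(t-j)}+4(T_t-T_{t-j})\big]\qquad(t\ge m).
\]
We sum over $m\le t\le n$. For each $j<m$ we have $j\le N$, and $\sigma$ repeats only the value $0$. Thus,
\[
\sum_{t=m}^n\Delta_{\sigma(t-j)}\le\tau\Delta_0+\sum_{s=1}^n\Delta_s,\qquad
\sum_{t=m}^n(T_t-T_{t-j})\le jT_n\le NT_n.
\]
After cancellation,
\[
(n-m+1)\log\frac{m\eta^2L}{32}\le\tau\Delta_0+\sum_{s=1}^{m-1}\Delta_s+4NT_n.
\]
Divide by $n$ and let $n\to\infty$ along our sequence. We obtain $m\eta^2L\le32e^4$, which is (iii). \qed

\paragraph*{Proof of Theorem~\ref{thm:lower}}
Start any $\mathcal I_\lambda$ at $r_0=e_1$. With probability $(1-\mu)^t\ge(1-\mu)^{\tau T_t}$, none of the first $t$ sketches selects the first coordinate, and then $r_t=e_1$. Hence $\rho_a\ge1-\tau\mu$, and
\[
\chi_a\ge\max\{1,\ \kappa/(\tau L)\}.
\]
This proves the theorem if $\tau L<1$, where $\Gamma=\tau L$. It also proves it if $\tau L\ge1$ and $\kappa<4$, where $\kappa/\Gamma<4$.

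Now let $\tau L\ge1$ and $\kappa\ge4$. Let $\bar\rho\ge(1-\mu)^\tau>0$ be the supremum of $\rho_a$ over the instances $\mathcal I_\lambda$. If $\bar\rho\ge1$, then $\chi_a$ is unbounded and we are done. Otherwise, write $\bar\rho=e^{-2\alpha}$ and apply Lemma~\ref{lem:constraints}:
\begin{align*}
\text{if }N\le1/\theta:&\qquad(\alpha\kappa)^3\lesssim(N\eta L)(\tau\eta L)=(\eta^2LN)\,\tau L\lesssim\tau L;\\
\text{if }N>1/\theta:&\qquad(\alpha\kappa)^4\lesssim(\omega L)(\tau\eta L)=(\eta^2L/\theta)\,\tau L\lesssim\tau L.
\end{align*}
In both cases $\alpha\kappa\lesssim(\tau L)^{1/3}\le\tau L$. Part (ii) also gives $\alpha\kappa\lesssim\min\{R,\sqrt\kappa\}$. Therefore $\sup_\lambda\chi_a=1/(1-\bar\rho)\ge1/(2\alpha)\gtrsim\kappa/\Gamma$, and some $\lambda$ attains half of this supremum. \qed

\paragraph*{Proof of Lemma~\ref{lem:energy}}
We choose $A_0$ first and $\epsilon_0$ afterwards. No implied constant depends on $\epsilon$. Put $u=\eta\lambda$ and $g=uM$. By \eqref{eq:params} and $K\le M\le2K/L$, for $\epsilon\le1/(A_0+1)$ we have
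\begin{equation}\label{eq:small}
g\le\epsilon,\qquad uK\le g,\qquad N\theta\le g,\qquad Nu^2\le g,\qquad\alpha\le\epsilon\min\{gK,1/K\}\le\epsilon\sqrt g.
\end{equation}

\emph{Step 1: Generating functions.} On the disc $|z|\le e^\alpha$, we have $|z|^d\le e^\epsilon$ for $d\le K$. So, for small $\epsilon$, the functions
\[
\ell_d(z)=\log\big(1+(u-\theta)z^d\big)-\log(1-\theta),\qquad\Phi=\sum_dw_d\ell_d,\qquad\Psi(z)=ze^{-\Phi(z)}
\]
are analytic near this disc, and $\ell_d=uz^d+O(\theta+u^2)$ on it.

Write $s=n_0N+i$ with $1\le i\le N$, and let $F_j(z)=\sum_{n\ge0}h_{(n_0+n)N+j,\,s}(\lambda)z^n$ for $1\le j\le N$. Every worker returns to its own slot. Hence, with $F_0=zF_N$, \eqref{eq:h} becomes
\[
\big(1+(u-\theta)z^{d_j}\big)F_j=(1-\theta)F_{j-1}+1_{\{j=i\}}.
\]
Let $[i,j]$ be the set of slots from $i$ to $j$ in cyclic order. The solution of this system is
\begin{equation}\label{eq:F}
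F_j(z)=\frac{z^{1_{\{j<i\}}}\exp\big(-\sum_{k\in[i,j]}\ell_{d_k}(z)\big)}{(1-\theta)(1-\Psi(z))}.
\end{equation}

\emph{Step 2: Estimates for $\Phi$.} Let $G(z)=\frac12+\sum_{d=1}^Ka_dz^d$. Rounding the weights contributes $O(uK)$ to $\Phi$, and the expansion of $\ell_d$ contributes $O(N\theta+Nu^2)$. So \eqref{eq:small} gives
\[
|\Phi(z)-g\,(G(z)+A_0z)|\le C_0g,
\]
with an absolute integer $C_0$ that does not depend on $A_0$. We set $A_0=2C_0+2$.

From now on, $z=e^{\alpha+{\rm i}\phi}$ with $|\phi|\le\pi$. Put $y=e^{\alpha-1/K}$, so that $1-y\asymp1/K$. Then
\[
2\,{\rm Re}\,G(z)=\sum_{|d|<K}\Big(1-\frac{|d|}K\Big)y^{|d|}e^{{\rm i}d\phi}
\]
is the convolution of the Fej\'er kernel with the Poisson kernel. The former is nonnegative, and it is $\gtrsim K$ on $[-1/K,1/K]$. The latter is at least $(1-y)/((1-y)^2+x^2)$ at angle $x$. Hence ${\rm Re}\,G\gtrsim K/(1+K^2\phi^2)$. The coefficients $(1-d/K)y^d$ decrease in $d$, so summation by parts gives $|G|\lesssim1/|\phi|$. Therefore, with absolute constants $c_1>0$ and $C_1\ge1$,
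\begin{align}
&{\rm Re}\,\Phi\ge g+\frac{c_1gK}{1+K^2\phi^2}&&\text{for }|\phi|\le\pi/3,\label{eq:Phi1}\\
&{\rm Re}\,\Phi\ge-2A_0g,\qquad|\phi|\,|\Phi|\le C_1g&&\text{for }|\phi|\le\pi.\label{eq:Phi2}
\end{align}

\emph{Step 3: The numerator of \eqref{eq:F}.} Let $\varphi_j$ be the value $k/w_d$ of slot $j$, and let $\varphi_0=0$. Among the first $j$ slots, the number with age $d$ lies in $[\varphi_jw_d-1,\varphi_jw_d]$. So there is $\varphi\in[0,1]$ such that, for every $d$, the number of slots in $[i,j]$ with age $d$ is within one of $\varphi w_d$. It follows that
\[
\Big|\sum_{k\in[i,j]}\ell_{d_k}-\varphi\Phi\Big|\le\sum_{d:\,w_d>0}|\ell_d|\lesssim uK+N\theta\lesssim g.
\]
By \eqref{eq:Phi2}, we conclude that $|F_j|\lesssim1/|1-\Psi|$ on the circle.

\emph{Step 4: The denominator of \eqref{eq:F}.} Put $\phi_0=2\sqrt{C_1g}$, which is at most $\pi/3$ for small $\epsilon$. For $|\phi|\le\phi_0$, the last term of \eqref{eq:Phi1} is $\gtrsim\min\{gK,1/K\}$. By \eqref{eq:small}, it exceeds $\alpha$ for small $\epsilon$. Thus,
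\[
|\Psi|\le e^{-g}\quad\text{and}\quad1-|\Psi|^2\ge g\qquad(|\phi|\le\phi_0).
\]
For $|\phi|>\phi_0$, \eqref{eq:Phi2} gives $|\Phi|\le|\phi|/4$. The argument $\phi-{\rm Im}\,\Phi$ of $\Psi$ then has absolute value in $[3|\phi|/4,5\pi/4]$. Thus,
\[
\Psi\notin[0,\infty),\qquad|1-\Psi|\gtrsim|\phi|,\qquad|\Psi|^2-1\lesssim\alpha+g\lesssim\sqrt g\qquad(|\phi|>\phi_0).
\]
In particular, $\int_{|\phi|>\phi_0}|1-\Psi|^{-2}d\phi\lesssim g^{-1/2}$.

On the whole circle, $1-\Psi$ avoids $(-\infty,0]$. By the argument principle, it has no zeros in the closed disc. Hence
\[
{\rm Re}\,\frac{1+\Psi}{1-\Psi}=\frac{1-|\Psi|^2}{|1-\Psi|^2}
\]
is harmonic there. Since $\Psi(0)=0$, its mean over the circle is $1$. Splitting the circle at $\pm\phi_0$, we get
\[
g\int_{|\phi|\le\phi_0}\frac{d\phi}{|1-\Psi|^2}\le2\pi+\int_{|\phi|>\phi_0}\frac{|\Psi|^2-1}{|1-\Psi|^2}\,d\phi\lesssim1.
\]
Altogether, $F_j$ is analytic on the closed disc and $\int_{-\pi}^\pi|F_j|^2d\phi\lesssim1/g$. By Parseval's identity, summed over the $N$ slots,
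\[
\sum_{t\ge s}e^{2\alpha(T_t-T_s)}\lambda\,h_{t,s}(\lambda)^2\lesssim\frac{\lambda N}g=\frac N{\eta M}\lesssim\frac K\eta.
\]
This is the claim. \qed

\paragraph*{Proof of Theorem~\ref{thm:upper}}
We first analyze the schedule of Section~\ref{sec:construction}, with $\epsilon=\min\{\epsilon_0,\,1,\,1/(e^2C_2)\}$. Note that $\alpha K\le1$ and that there are at most $KN$ workers.

\emph{Step 1: The mean.} Treating the initial value in \eqref{eq:h} as an input, we have for $t\ge1$
\[
p_t=(1-\theta)h_{t,1}+(\theta-\eta\lambda)\sum_{s:\,\sigma(s)=0}h_{t,s}.
\]
All indices $s$ here have $T_s\le K$. The absolute values of the coefficients sum to at most $1+KN(\theta+\eta L)\lesssim K^2$. So Lemma~\ref{lem:energy} and Minkowski's inequality give
\[
\sum_{t\ge1}e^{2\alpha T_t}\lambda\,p_t(\lambda)^2\lesssim K^5/\eta\qquad(\lambda\in[\mu,L]).
\]

\emph{Step 2: The noise.} Let $E_t=\Exp[r_t^\top\mW r_t]$ and $Q_n=\sum_{t=1}^ne^{2\alpha T_t}E_t$. Since $\mP^2=\mP$,
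\[
\Exp\|\xi_s\|^2=\Exp[r_{\sigma(s)}^\top(\mW-\mW^2)r_{\sigma(s)}]\le E_{\sigma(s)}.
\]
Insert \eqref{eq:voc} into $E_t$, and apply Lemma~\ref{lem:energy} to each eigenvalue of $\mW$. Using $T_s\le T_{\sigma(s)}+K$, we obtain, with an absolute constant $C_3$,
\begin{align*}
Q_n&\le\frac{C_3K^5}\eta\|r_0\|^2+C_2K\eta\sum_{s=1}^ne^{2\alpha T_s}E_{\sigma(s)}\\
&\le\frac{C_3K^5}\eta\|r_0\|^2+\frac{e^2C_2\epsilon}2\big(Q_n+KNL\|r_0\|^2\big).
\end{align*}
The coefficient of $Q_n$ on the right is at most $1/2$, and $KNL\lesssim K^3$. So $Q_n\lesssim K^6\|r_0\|^2$ for all $n$. Since $\mW\succeq\mu\mI$,
\begin{equation}\label{eq:final}
\Exp\|r_t\|^2\lesssim\frac{K^6}\mu e^{-2\alpha T_t}\|r_0\|^2,\qquad\alpha\asymp\min\{\mu M,\ 1/K\}.
\end{equation}

\emph{Step 3: The choice of $K$ and $M$.} Put $A_1=A_0+1$. There are three cases.
\begin{itemize}
\item If $\tau\ge2A_1/L$, take $K=\lfloor\min\{R,\sqrt\kappa,(\tau L/(2A_1))^{1/3}\}\rfloor$ and $M=\lceil K/L\rceil$. Then $1\le K\le M\le2K/L$. By \eqref{eq:workers}, we have a $(\tau,R)$-schedule. Since $K^2\le\kappa$, we have $K^6\le\kappa^3$ and $\alpha\gtrsim K/\kappa\gtrsim\Gamma/\kappa$ in \eqref{eq:final}.
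\item If $A_1\le\tau<2A_1/L$, take $K=1$ and $M=\lfloor\tau/A_1\rfloor\le2/L$. This is a $(\tau,1)$-schedule, and $\alpha\gtrsim\tau\mu\ge\Gamma/\kappa$ in \eqref{eq:final}.
\item If $\tau<A_1$, use one worker of unit speed with $\theta=\omega=1$. Then $\Exp\|r_t\|^2\le(1-\mu)^{T_t}\|r_0\|^2$, and $\mu\gtrsim\tau\mu\ge\Gamma/\kappa$.
\end{itemize}
This proves the displayed bound. Since $\Gamma\le\kappa$, it implies $\chi_a\lesssim\kappa/\Gamma$. \qed

\begin{thebibliography}{99}\small
\bibitem{ADK} D. Alistarh, C. De Sa, and N. Konstantinov. The convergence of stochastic gradient descent in asynchronous shared memory. arXiv:1803.08841, 2018.
\bibitem{ASS} Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188, 2018.
\bibitem{AGK} A. Attia, O. Gaash, and T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503, 2024.
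\bibitem{ADG} H. Avron, A. Druinsky, and A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. arXiv:1304.6475, 2013.
\bibitem{BT} G. Begunov and A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
\bibitem{BP} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{BCW} R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.
\bibitem{CaM} E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605, 2026.
\bibitem{CM} D. Chazan and W. Miranker. Chaotic relaxation. \emph{Linear Algebra Appl.}, 2, 1969.
\bibitem{DTT} T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Review}, 40, 1998.
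\bibitem{FAJ} H. R. Feyzmahdavian, A. Aytekin, and M. Johansson. A delayed proximal gradient method with linear convergence rate. In \emph{IEEE MLSP}, 2014.
\bibitem{GR} R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
\bibitem{KSJ} A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307, 2022.
\bibitem{LWS} J. Liu, S. J. Wright, and S. Sridhar. An asynchronous parallel randomized Kaczmarz algorithm. arXiv:1401.4780, 2014.
\bibitem{MBEW} K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.
\bibitem{MZHR} I. Mitliagkas, C. Zhang, S. Hadjis, and C. R\'e. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774, 2016.
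\bibitem{MMNK} D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{PY} V. Pt\'ak and N. J. Young. A generalization of the zero location theorem of Schur and Cohn. \emph{IEEE Trans. Automat. Control}, 25, 1980.
\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{hogwild} B. Recht, C. R\'e, S. Wright, and F. Niu. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. In \emph{NIPS}, 2011.
\bibitem{RT} P. Richt\'arik and M. Tak\'a\v{c}. Stochastic reformulations of linear systems: Algorithms and convergence theory. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020.
\bibitem{SDTR} A. N. Sahu, A. Dutta, A. Tiwari, and P. Richt\'arik. On the convergence analysis of asynchronous SGD for solving consistent linear systems. arXiv:2004.02163, 2020.
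\bibitem{SMJ} S. U. Stich, A. Mohtashami, and M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. arXiv:2103.02351, 2021.
\bibitem{TR} A. Tyurin and P. Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\section{Notation Glossary}\label{sec:gloss}
\begin{center}
\begin{tabular}{|l|l|}
\hline
\multicolumn{2}{|c|}{\textbf{The problem}}\\\hline
$\mP$, $\mW$ & random orthogonal projector and its mean\\
$\mu$, $L$, $\kappa$ & extreme nonzero eigenvalues of $\mW$, and $L/\mu$\\
$r_t$ & the error $\mB^{1/2}(x_t-x_\star)$\\\hline
\multicolumn{2}{|c|}{\textbf{Algorithms}}\\\hline
$\theta$, $\omega$, $\eta$ & damping factor, asynchronous stepsize, and $\theta\omega$\\
$\gamma$ & synchronous stepsize\\
$\tau$, $R$ & bounds on the number of workers and on the time per gradient\\
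$T_t$, $\sigma(t)$ & time of update $t$, and index of the iterate it uses\\
$N$ & updates per unit of time, $\liminf_t t/T_t$\\\hline
\multicolumn{2}{|c|}{\textbf{Rates}}\\\hline
$p_t$, $h_{t,s}$ & responses to the initial error and to the noise of update $s$\\
$\rho_a$, $\chi_a$ & asynchronous convergence factor and complexity\\
$\rho_s$, $\chi_s$ & synchronous convergence factor and tuned complexity\\
$\Gamma$ & $\min\{\tau L,(\tau L)^{1/3},R,\sqrt\kappa\}$\\\hline
\end{tabular}
\end{center}
\end{document}
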